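\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\ba}{\mathbf{a}}
\begin{document}

\title{Transmission Control of $N$-User Slotted ALOHA Over Memoryless, Rarely Good Gilbert-Elliott Channels: Exact Stability Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study buffered slotted ALOHA with $N$ users, independent Bernoulli arrivals and a collision receiver. Each user observes its own two-state channel, which is independent from slot to slot, and chooses its transmission probability accordingly. We find the exact stability region, for every $N$, in two regimes where good states are rare. In the first, the users have a common decoding probability of at least $1/3$, the good-state probabilities have sum at most an arbitrary constant $K$, and each is below a threshold depending only on $K$. In the second, the decoding probabilities may differ, and the sum of the good-state probabilities is below a threshold depending only on the smallest decoding probability. In both regimes, a rate vector can be stabilized if and only if it lies strictly below a throughput vector of the saturated system. This extends the two-user region of Fanous and Ephremides. It also proves the Rao-Ephremides conjecture for Bernoulli arrivals when the transmission probabilities are restricted to be small with bounded sum.
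\end{abstract}

\section{Introduction}
The queues of slotted ALOHA interact, because a user interferes with the others only while it has packets. Tsybakov and Mikhailov \cite{TM} solved the stability problem for two users and for symmetric users. Rao and Ephremides \cite{RE} analysed it by means of dominant systems. They conjectured that the stability region, taken over all transmission probabilities, agrees up to its boundary with the throughput region of saturated users. The latter is also the capacity region of the collision channel without feedback \cite{MM}.

For an arbitrary number of users, Anantharam \cite{An} proved the conjecture for a particular arrival law that is correlated across users. Szpankowski \cite{Sz} gave stability conditions in terms of joint queue statistics that are unknown in general. Luo and Ephremides \cite{LE} derived the conjecture from a further conjecture on sensitivity monotonicity. Fixed-point analyses such as \cite{Dai,YD} treat the transmissions of different users as independent. The closest rigorous result to ours is due to Bordenave, McDonald and Proutiere \cite{BMP}. For finitely many classes of users with transmission probabilities of order $1/N$, they showed that the region predicted by independence becomes exact as $N\to\infty$.

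Fanous and Ephremides \cite{FA} let each user adapt its transmission probability to the state of a Gilbert-Elliott channel, and calculated the stability region of two users. Jeon and Ephremides \cite{JE} added estimation errors, again for two users.

We calculate the region of \cite{FA} for any number of users, assuming that the channels are memoryless and rarely good. The precise conditions are in Theorem~\ref{main}. For Bernoulli arrivals they include the $1/N$ scaling of \cite{BMP}, where we obtain an identity at every sufficiently large finite $N$. The proof balances the relative entropy of the stationary queue lengths against a product of geometric weights. This shows that the queues are positively correlated on average, in just the sense needed for the converse.

Section II describes the model and Section III gives the stability region. Section IV develops the entropy argument, and Section V concludes. The longer proofs are in the appendices.

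\section{System Model}
There are $N\ge2$ users with infinite buffers. User $j$ has Bernoulli arrivals of rate $\lambda_j\in(0,1)$, and its channel is good with probability $\pi_j\in(0,1)$. Arrivals and channel states are independent of each other, across users and across slots. The model of \cite{FA} allows Markov channels, but its service rates are computed as if the current channel states were independent of the queue lengths. This independence holds in the memoryless case, the only one considered here.

A backlogged user transmits with probability $q_{1j}$ in the good state and $q_{0j}$ in the bad state. There is no multipacket reception (MPR). A packet of user $j$ that is sent alone over a good channel is decoded with probability $f_j\in(0,1]$, and every other transmission fails.

Let $R$ be the vector of queue lengths at the start of a slot, $A$ the arrivals and $D$ the departures. Put $Q=R+A$ and $R'=Q-D$. The system is \emph{stable} if, from the empty state, the laws of the queue lengths are tight. The stability region $\mathcal S$ is the set of $\lambda$ that are stable for some transmission probabilities.

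For fixed channel states and coin tosses, $R'$ is nondecreasing in $Q$. Hence stability is preserved when arrival rates are lowered, and also when all $q_{0j}$ are set to zero. We therefore take $q_{0j}=0$ and write $p_j=\pi_jq_{1j}\le\pi_j$. With $Z_j=\mathbf 1\{Q_j>0\}$,
\begin{equation}\label{dep}
\Pr[D_i=1\mid Q]=f_ip_iZ_i\prod_{j\ne i}(1-p_jZ_j).
\end{equation}
Stability requires all $p_j>0$. The chain is then irreducible and aperiodic, and stability is the same as positive recurrence.

\section{Stability Region without MPR}
Take $p=x$ and let every user send dummy packets when its queue is empty. In this dominant system \cite{RE}, each queue has i.i.d.\ services. It follows that $\mathcal S$ contains
\[
\mathcal C(\pi)=\Big\{\lambda:\ 0<\lambda_j<f_jx_j\prod_{k\ne j}(1-x_k)\ \text{for all $j$, for some }0<x\le\pi\Big\}.
\]
Following the parametrization in \cite{XWW}, define
\[
x_j(z)=\frac{z\lambda_j}{f_j+z\lambda_j},\qquad \sigma(z)=z\prod_j(1-x_j(z)),
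\]
and let $z_\pi$ be the largest $z$ with $x(z)\le\pi$ and $\sum_jx_j(z)\le1$. The saturated throughput at $x(z)$ is $\sigma(z)\lambda$.

\begin{theorem}\label{main}
For every $K\ge1$ and $\varphi\in(0,1]$ there are $\delta_1(K)>0$ and $\delta_2(\varphi)>0$, independent of $N$, with the following property. In the model of Section II, suppose that either
\begin{itemize}
\item[(a)] all $f_j$ equal some $f\in[1/3,1]$, $\sum_j\pi_j\le K$ and $\max_j\pi_j\le\delta_1(K)$; or
\item[(b)] all $f_j\ge\varphi$ and $\sum_j\pi_j\le\delta_2(\varphi)$.
\end{itemize}
Then
\[
\mathcal S=\mathcal C(\pi)=\{\lambda:\sigma(z_\pi)>1\},
\]
and each $\lambda\in\mathcal S$ is stabilized by $q_{0j}=0$, $q_{1j}=x_j(z_\pi)/\pi_j$.
\end{theorem}

The theorem follows from the next lemma, which is proved in Section IV.

\begin{lemma}\label{key}
Let $p$ satisfy (a) or (b) in place of $\pi$. Let $0<x\le p$ and $\sum_jx_j\le1$, and suppose that $\sum_jx_j=1$ or that $x_j=p_j$ for some $j$. Then the rates $\lambda_j=f_jx_j\prod_{k\ne j}(1-x_k)$ are not stable under $p$.
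\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
If $\sigma(z_\pi)>1$, then $\lambda\in\mathcal C(\pi)\subset\mathcal S$, with the stated control. Conversely, let $\lambda$ be stable under some $p\le\pi$, and define $z_p$ like $z_\pi$. If $\sigma(z_p)\le1$, then $\sigma(z_p)\lambda$ is stable under $p$, contrary to Lemma~\ref{key}. Since $d\log\sigma/d\log z=1-\sum_jx_j(z)\ge0$ on $(0,z_\pi]$, we get $\sigma(z_\pi)\ge\sigma(z_p)>1$.
\end{IEEEproof}

For $N=2$, $\mathcal C(\pi)$ is the region of \cite[Lemma 1]{FA}, and the change of shape found there persists under the hypotheses of the theorem. If $\sum_j\pi_j\le1$, the outer boundary consists of $N$ faces, on each of which one user has $q_{1j}=1$. If $\sum_j\pi_j>1$, which case (a) permits, a further face $\sum_jx_j=1$ appears. For $f=1$ it is part of the boundary of the capacity region of \cite{MM}.

The proof also shows that, for a fixed $p$ satisfying (a) or (b), every stable $\lambda$ lies in $\mathcal C(p)$. For such $p$, the approximate region of \cite{BMP} is thus an outer bound with no error term.

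\section{Entropy Analysis}
Suppose that the system of Lemma~\ref{key} is stable, and run it in stationarity. Write $\delta$ for $\delta_1$ or $\delta_2$, and take $K=1$ in case (b). Positive constants $c,C$, and those in $O(\cdot)$, depend only on $K$ in case (a) and only on $\varphi$ in case (b). We take $\delta$ small in terms of them. The sum of \eqref{dep} over $i$ is at most $1/(e(1-\delta))$, so
\begin{equation}\label{nodep}
\Pr[D=0\mid Q]\ge0.63.
\end{equation}

Products, quotients and powers of vectors are coordinatewise. For $T\subset[N]$, $z_T$ is $z$ with its coordinates outside $T$ set to zero. Let $e_n$ be the $n$th elementary symmetric polynomial and $\Pi(z)=\prod_j(1+z_j)$. All our polynomials are multi-affine. We write $U^{(2)}$ and $U^{(\ge3)}$ for the parts of $U$ of degree two and of degree at least three. Put
\[
g=\sum_jx_j,\quad t=\prod_j(1-x_j),\quad v_j=\frac{x_j}{1-x_j},\quad \xi_j=\frac{x_j-p_jZ_j}{1-x_j},\quad I=\prod_j(1-p_jZ_j).
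\]
Then $\lambda_j=f_jtv_j$ and $I=t\,\Pi(\xi)$. Define
\[
\Phi=1-\Pi+\sum_iz_i\partial_i\Pi=\sum_{n\ge2}(n-1)e_n .
\]
Using $p_iZ_i=x_i(1+\xi_i)-\xi_i$, we find
\[
t\,\Phi(\xi)=t-(1-g)I-\sum_i\frac{1-x_i}{f_i}\Pr[D_i=1\mid Q].
\]
For $g=1$ these are the weights of a tangent hyperplane of the saturated region; compare \cite{Post}. In stationarity $\E D_i=\lambda_i$, so $t\,\E\Phi(\xi)=(1-g)(t-\E I)$. If $x_j=p_j$, then $\lambda_j=f_jv_j\E[Z_jI]$, which gives $\E I\ge t$. Under either alternative of Lemma~\ref{key}, therefore,
\begin{equation}\label{neg}
\E\,\Phi(\xi)\le0.
\end{equation}

The entropy balance controls a related polynomial. Put
\[
m_j=\frac{\lambda_jp_j}{x_j},\qquad \beta_j=\frac{1-m_j}{1-\lambda_j},\qquad \gamma_j=\frac{f_jt}{1-\lambda_j},\qquad \kappa_j=1-\gamma_j .
\]
Then $\lambda_j\le m_j\le p_j$, $1-p_j\le\beta_j\le1$ and $c\le\gamma_j\le1$. Bold letters denote the corresponding vectors. Define
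\[
V(z)=\Pi(-\bg z)-1+\sum_i\gamma_iz_i\prod_{j\ne i}(1+\kappa_jz_j).
\]
It has no constant or linear terms, and
\begin{equation}\label{V2}
V^{(2)}(z)=\sum_{i<j}(1-\kappa_i\kappa_j)z_iz_j .
\end{equation}
Let
\[
u_j=\frac{1-\lambda_j}{1-m_j\mathbf 1\{R_j>0\}}\cdot\frac{x_j-p_j\mathbf 1\{R_j>0\}}{1-x_j},
\]
and let $u'$ be the same function of $R'$. Given $R$, the $\xi_j$ are independent with means $\beta_ju_j$. So for multi-affine $U$,
\begin{equation}\label{mean}
\E\,U(\xi/\bb)=\E\,U(u)=\E\,U(u').
\end{equation}
The vectors $\xi$, $\xi/\bb$, $u$ and $u'$ lie in the box $B=\{z\in\mathbb R^N:|z_j|\le2p_j\}$.

Let $\psi(y)=y-\log(1+y)\ge0$. For $T\subset[N]$ define
\[
\Delta_T=\E\,\KL\Big(\mathrm{Law}(A_T\mid Q_T)\,\Big\|\,\bigotimes_{j\in T}\mathrm{Bern}(m_jZ_j)\Big),\qquad
\cE_T=\Delta_T+\E\,\psi(V(u_T)),\qquad \tau_T=\sum_{k\notin T}p_k,
\]
and write $\cE=\cE_{[N]}$. Appendix A shows that $V(u_T)>-1$.

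\begin{lemma}\label{ent}
Let $S\subset T\subset[N]$.
\begin{itemize}
\item[(i)] With $\bar\xi_j=\E[\xi_j\mid Q_{T\setminus j}]$,
\[
\Delta_T\ge\sum_{j\in T}\lambda_j\E\,\psi(-\bar\xi_j/v_j)\ge c\sum_{j\in T}\E\,\bar\xi_j^{\,2}/p_j .
\]
\item[(ii)] If $U$ is multi-affine and all $|\partial_kU|\le L$ on $B$, then
\[
\big\|\E[U(u_T)\mid R_S]-U(u_S)\big\|_{L^2}\le CL\Big(\cE_T\sum_jp_j\Big)^{1/2}.
\]
\item[(iii)] $\E\,V(u_T)\ge\cE_T-C\tau_T\,\cE$.
\item[(iv)] $\E\,V(u_S)^2\le C\cE_T$, and $\cE>0$.
\end{itemize}
\end{lemma}
\noindent\textit{Proof:} See Appendix A.

Part (iii) allows us to average over random subsets $T$. We choose the average so that the quadratic part of $V$ turns into that of $\Phi$. The entropy terms then pay for the differences in higher degree.

\begin{lemma}\label{pos}
For $\delta$ sufficiently small, $\E\,\Phi(\xi)\ge c\,\cE$.
\end{lemma}
\noindent\textit{Proof:} See Appendix B for case (a) and Appendix C for case (b).

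Since $\cE>0$, this contradicts \eqref{neg} and proves Lemma~\ref{key}.

\section{Conclusion}
For Bernoulli arrivals and memoryless channels satisfying (a) or (b), the stability region of channel-aware slotted ALOHA is that of saturated users, whatever their number. A stabilizing control is obtained from one scalar equation. We have not computed the thresholds $\delta_1$ and $\delta_2$ numerically. The argument does not cover channel memory, MPR or large transmission probabilities, so it does not settle the unrestricted conjecture of \cite{RE}.

\appendices
\section{Proof of Lemma \ref{ent}}
\textit{Part (i).} Order $T$ in any way, and let $A_{<j}$ be the arrivals of the users of $T$ that precede $j$. By the chain rule,
\[
\Delta_T=\sum_{j\in T}\E\,\KL\big(\mathrm{Law}(A_j\mid Q_T,A_{<j})\,\|\,\mathrm{Bern}(m_jZ_j)\big).
\]
Let $\mathcal G_j$ be any $\sigma$-field contained in the one generated by $(Q_{T\setminus j},A_{<j})$, and let $\rho_j=\Pr[Z_j=1\mid\mathcal G_j]$. By convexity, the $j$th term does not increase if we condition only on $\mathcal G_j$ and $Z_j$. The arrival $A_j$ is independent of $\mathcal G_j$, and $A_j=1$ forces $Z_j=1$. So this term is at least
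\[
\E\big[\rho_j\,\KL(\mathrm{Bern}(\lambda_j/\rho_j)\,\|\,\mathrm{Bern}(m_j))\big]\ge\lambda_j\E\,\psi(m_j\rho_j/\lambda_j-1),
\]
where we used $\KL(\mathrm{Bern}(a)\|\mathrm{Bern}(b))\ge a\log(a/b)-a+b$. Moreover,
\begin{equation}\label{range}
m_j\rho_j/\lambda_j=1-\E[\xi_j\mid\mathcal G_j]/v_j\in(0,\,p_j/x_j].
\end{equation}
Since $\psi(y-1)\ge(y-1)^2/(2\max(1,y))$, both inequalities of (i) hold with $\E[\xi_j\mid\mathcal G_j]$ in place of $\bar\xi_j$.

\textit{Part (ii).} Order $T$ with $S$ first. For $k\in T\setminus S$, let $\mathcal G_k$ be generated by $R_S$ and $Q_{T\setminus(S\cup k)}$. The variable $U(u_S+(\xi/\bb)_{T\setminus S})$ has conditional mean $U(u_T)$ given $R$. Inserting the coordinates of $T\setminus S$ one at a time writes it as $U(u_S)+\sum_k\xi_kF_k$, where $F_k$ is $\mathcal G_k$-measurable and $|F_k|\le2L$. The norm in (ii) is thus at most $2L\big\|\sum_k|\E[\xi_k\mid\mathcal G_k]|\big\|_{L^2}$. Now apply Cauchy-Schwarz with weights $p_k$ and the general form of (i).

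\textit{Part (iii).} We compare the users of $T$ with a reference system in which each $k\notin T$ transmits independently with probability $x_k$. Its departure kernel is
\[
P^\circ(D_i=1\mid Q_T)=f_ip_iZ_i\prod_{j\in T\setminus i}(1-p_jZ_j)\prod_{k\notin T}(1-x_k),\qquad i\in T,
\]
with at most one departure. Start the reference system from the possibly infinite measure
\[
\nu(n)=\prod_{j\in T}r_j^{n_j},\qquad r_j=\frac{\lambda_j(1-m_j)}{(1-\lambda_j)m_j}.
\]
In the next computation, $Z_j$, $\xi_j$ and $u_j$ are all evaluated at the state $n$. Put $\alpha_j=(1-\lambda_j)/(1-m_jZ_j)$. After the arrivals the measure is $\nu^+(n)=\nu(n)\prod_{j\in T}\alpha_j$. The reference law of the arrivals given the new state is $\bigotimes_j\mathrm{Bern}(m_jZ_j)$, as in the usual time reversal of a Bernoulli queue \cite{HB}. Raising $n_i$ by one multiplies $\nu^+$ by $x_i(1-m_iZ_i)/(p_i(1-\lambda_i))$. Using $x_im_i=\lambda_ip_i$, the measure after the departures is therefore
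\[
\nu^+(n)\Big[1+\sum_{i\in T}\gamma_i\xi_i\prod_{j\in T\setminus i}(1+\xi_j)\Big]=\nu(n)\,[1+V(u_T)].
\]
The equality uses $\alpha_j\xi_j=u_j$, $\alpha_j=1-\gamma_ju_j$ and $\alpha_j(1+\xi_j)=1+\kappa_ju_j$. In particular $V(u_T)>-1$.

Consider three log-ratios of a true conditional probability to its reference counterpart: $\ell_A$ for $A_T$ given $Q_T$, $\ell_D$ for $D_T$ given $R'_T$, and $\ell$ for $D_T$ given $Q_T$. They are integrable, since the alphabets are finite and the reference probabilities take finitely many values, positive at the observed outcome. Let $\omega=\log(\mu/\nu)$, where $\mu$ is the law of $R_T$. Bayes' formula gives
\[
\omega(R_T)-\omega(R'_T)=\ell_A+\ell_D-\ell-\log(1+V(u'_T)).
\]
The left side is thus integrable. Its mean is zero, by stationarity, truncation of $\omega$ and dominated convergence. Since $\E\ell_A=\Delta_T$ and $\E\ell_D\ge0$, we obtain $\E V(u_T)\ge\cE_T-\E\ell$.

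Given $Q_T$, each true departure probability is the reference one multiplied by $\theta=\E[\Pi(\xi_{T^c})\mid Q_T]$. As in \eqref{nodep}, $P^\circ(D_T=0\mid Q_T)\ge1/2$. Bounding $\KL$ by $\chi^2$ gives $\E\ell\le\E(\theta-1)^2$. Now $\Pi(\xi_{T^c})-1=\sum_{k\notin T}\xi_kF_k$, where $|F_k|\le C$ and $F_k$ does not depend on $Q_k$. Cauchy-Schwarz and (i) for the set $[N]$ give $\E(\theta-1)^2\le C\tau_T\cE$.

\textit{Part (iv).} On $B$, $V$ and its first derivatives are bounded by $C$. Hence $\psi(V(u_T))\ge cV(u_T)^2$, and (ii) gives the inequality. Finally, $V(u_{\{1,2\}})=(1-\kappa_1\kappa_2)u_1u_2$ is nonzero on the event $R=0$, which has positive probability. So $\cE>0$.

\section{Proof of Lemma \ref{pos} in Case (a)}
Put $\gamma=ft$, $\kappa=1-\gamma>0$ and $w=1-\kappa^2\ge c$. For small $\delta$, the pair $(g,\gamma)$ belongs to the compact set
\[
\mathcal P=\{(g,\gamma):\ 0\le g\le1,\ e^{-g}/4\le\gamma\le e^{-g}\}.
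\]
Let $V_0$ be $V$ with every $\gamma_j,\kappa_j$ replaced by $\gamma,\kappa$. Its quadratic part is $we_2$, and
\[
H:=w\Phi-V_0=\sum_{n\ge3}h_ne_n,\qquad h_n=w(n-1)-(-\gamma)^n-n\gamma\kappa^{n-1}\ge\gamma(n-2).
\]
In particular $h_3=wh$, where $h=2\gamma+1/(2-\gamma)$. The main task is the lower bound \eqref{Hbound} on $\E H(\xi_T)$.

\subsection{A bound implied by stability}
We first show that
\begin{equation}\label{apriori}
\sum_jv_j\log(p_j/x_j)\le1+C\delta.
\end{equation}
Let $o_j=p_j/(1-p_j)$, $k_j=o_j/v_j\ge p_j/x_j$ and $G(k)=\sum_jv_j\min(k_j,k)$. We have
\[
\sum_jv_j\log k_j=\int_1^\infty\frac{G(k)-G(1)}{k^2}\,dk,
\]
so it suffices to prove $G(k)-\log k\le G(1)+C\delta$ for $k\ge1$. Let $k_*$ maximize the left side. We may assume $k_*>1$. The function is strictly convex between breakpoints, so $k_*$ is one of the $k_j$. Let $J=\{j:k_j\le k_*\}$, $Y=\sum_{j\in J}o_j$ and $b=\sum_{j\notin J}v_j$. The right derivative at $k_*$ shows that $b\le1/k_*$.

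Saturate the users of $J$, and start the others empty in the remote past. By monotonicity, Loynes' construction \cite{Lo} gives a stationary ergodic limit in which each queue is almost surely finite or almost surely infinite. Let $\bar I$ be the mean of $I$ in this limit.

We claim that $\bar I\ge t/k_*$. Start the original system from any state with $R_i>n$ for all $i\in J$. By monotonicity and the $L^2$ bound for martingales, $\min_{i\in J}R_i/o_i$ has $n$-step drift at least $fn(t/k_*-\bar I)-o(n)$, uniformly over such states. If the claim failed, this drift would be positive for some fixed $n$. The increments are bounded, so optional stopping would give an infinite mean hitting time of the empty state. That contradicts stability.

In the limit system, a user $j\notin J$ has throughput $fo_j\E[Z_jI]$. This equals $\lambda_j$ if its queue is finite, and $fo_j\bar I\ge\lambda_j$ otherwise. Summing and using Jensen's inequality,
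\[
tb\le\E\Big[I\sum_{j\notin J}o_jZ_j\Big]\le\E[I(-\log I-Y+C\delta)]\le\bar I(-\log\bar I-Y+C\delta).
\]
So $k=t/\bar I\le k_*$ satisfies $Y+bk-\log k\le-\log t+C\delta\le G(1)+C\delta$. The left side decreases on $(0,k_*]$, and at $k_*$ it equals $G(k_*)-\log k_*$. This proves \eqref{apriori}.

\subsection{Polynomial estimates}
For $z\in\mathbb C^N$ let $\|z\|=|e_1(z)|+|z|_2$. On $B$ we have $|e_1(z)|\le2K$ and $|z|_2^2\le4K\delta$. Say that $U$ has \emph{size} $\varepsilon$ if $|U|\le C_r\varepsilon$ on each ball $\|z\|\le r$, with $C_r$ depending only on $r$ and $K$. By Cauchy's estimates, size is preserved by taking a partial derivative or by deleting the terms of degree at most two.

The inequality $|1+\zeta|\le\exp(\mathrm{Re}\,\zeta+|\zeta|^2/2)$ shows that $\Pi$ has size $1$. By Cauchy's estimates, so do $\Phi$, $V_0$ and $H$. If $a_j=a+O(p_j)$, then $\|\ba z-az\|\le C\sqrt\delta\,\|z\|$. The sum in $V$ is the derivative of $\Pi(\bk z+\zeta\bg z)$ at $\zeta=0$. Hence, whenever $a_j=1+O(p_j)$,
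\begin{equation}\label{size}
V(\ba\,\cdot)-V_0\quad\text{and}\quad e_2(\ba\,\cdot)-e_2\quad\text{have size }\sqrt\delta .
\end{equation}

For $z\in B$ define a seminorm on real polynomials by
\[
[U]_z^2=U(z)^2+\sum_i(z_i\partial_iU(z))^2+\sum_{i<j}(z_iz_j\partial_i\partial_jU(z))^2,
\]
and put $\Gamma(z)=[e_2]_z\le C\|z\|^2$. If $U$ has size $\varepsilon$ and no terms of degree below $k\in\{2,3\}$, then
\begin{equation}\label{schwarz}
[U]_z\le C\varepsilon\|z\|^{k-2}\,\Gamma(z).
\end{equation}
To see this, let $z^i$ be $z$ with coordinate $i$ set to zero, so that $\|z^i\|\le2\|z\|$. The Schwarz lemma gives
\[
|U(z^i)|\le C\varepsilon\|z^i\|^k,\qquad|\partial_iU(z)|\le C\varepsilon\|z^i\|^{k-1},\qquad|\partial_i\partial_jU(z)|\le C\varepsilon\|z\|^{k-2}.
\]
Since $\sum_iz_i^2\|z^i\|^2\le4\Gamma(z)^2$, this bounds the two sums in $[U]_z^2$. If $|z_i|$ is maximal, then
\[
|z^i|_2^4\le2\sum_{j<l}z_j^2z_l^2,\qquad e_1(z^i)^2=2e_2(z)-2z_ie_1(z^i)+|z^i|_2^2,
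\]
so $\|z^i\|^2\le C\Gamma(z)$. The identity $U(z)=U(z^i)+z_i\partial_iU(z)$ completes the proof of \eqref{schwarz}.

If $U$ has no constant term, write $U=\sum_jz_jU_j$ with $U_j(z)=\int_0^1\partial_jU(rz)\,dr$. The polynomial $U_j$ does not depend on $z_j$. Define
\[
\hat\Phi(s)=1-(1-s)e^s,\qquad\hat V(s)=e^{-\gamma s}-1+\gamma se^{\kappa s},\qquad\hat H=w\hat\Phi-\hat V=\sum_{n\ge3}h_n\frac{s^n}{n!}.
\]
For $z\in B$ and $s=e_1(z)$ we have $|n!\,e_n(z)-s^n|\le\binom n2|z|_2^2(2K)^{n-2}$. Therefore
\begin{equation}\label{poisson}
V(z)=\hat V(s)+O(\sqrt\delta),\qquad H_j(z)=\hat H(s)/s+O(\delta).
\end{equation}
Note that $\hat V(s)\ge e^{-\gamma s}-1+\gamma s\ge cs^2$ for $|s|\le2K$.

\subsection{Second moments}
We next show that
\begin{equation}\label{gamma}
\E\,\Gamma(\xi_S)^2\le C\cE_T\qquad(S\subset T).
\end{equation}
Let $z=u_S$. By Parseval's identity on the cube, the average of $V(z_{S'})^2$ over $S'\subset S$ is at least $[V]_{z/2}^2$. By \eqref{size} and \eqref{schwarz},
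\[
[V]_{z/2}\ge(w-C\sqrt\delta-C\|z\|)\,\Gamma(z)/4 .
\]
This is at least $c\Gamma(z)$ if $\|z\|$ is below a suitable constant. Otherwise $|e_1(z)|\ge c$, and \eqref{poisson} gives $V(z)\ge c$, while $\Gamma(z)\le C$. Lemma~\ref{ent}(iv) now yields $\E\Gamma(u_S)^2\le C\cE_T$.

On the event $D=0$ we have $R'=Q$, so $u'=\ba\xi$ with $a_j=1+O(p_j)$. On this event, \eqref{size} and \eqref{schwarz} give
\begin{equation}\label{transfer}
\Gamma(\xi_S)\le2\Gamma(u'_S),\qquad V(u'_S)=we_2(\xi_S)+O(\sqrt\delta+\|\xi_S\|)\,\Gamma(\xi_S).
\end{equation}
Together with \eqref{nodep}, the first relation proves \eqref{gamma}.

Let $U$ have size $\varepsilon$ and no terms of degree below three. Then $\E U(\xi_T)=\sum_{j\in T}\E[\bar\xi_jU_j(\xi_T)]$, and $|U_j|\le C\varepsilon\Gamma$ on $B$ by \eqref{schwarz}. Cauchy-Schwarz, Lemma~\ref{ent}(i) and \eqref{gamma} give
\begin{equation}\label{cubic}
|\E\,U(\xi_T)|\le C\varepsilon\,\cE_T .
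\end{equation}
Inserting the coordinates $k\notin T$ one at a time, and using the same bounds for the set $[N]$, gives
\begin{equation}\label{outside}
\big|\E[\Phi^{(\ge3)}(\xi)-\Phi^{(\ge3)}(\xi_T)]\big|\le C\sqrt{\tau_T}\,\cE .
\end{equation}

\subsection{Two scalar inequalities}
For $U=H$, we need the lower bound in \eqref{cubic} with a constant below one. The first ingredient is
\begin{equation}\label{numeric}
gh^2/\gamma\le2.34^2<9\cdot0.63\cdot0.99^2\qquad\text{on }\mathcal P .
\end{equation}
Indeed, $h\sqrt{g/\gamma}=2\sqrt{g\gamma}+\sqrt{g/\gamma}/(2-\gamma)$. With $\gamma e^g$ fixed, the squares of the two terms have logarithmic derivatives $1/g-1\ge0$ and $1/g+1-2\gamma/(2-\gamma)\ge0$. So we may take $g=1$. The expression is then convex in $\sqrt\gamma$, and its values at $\gamma=1/(4e)$ and $\gamma=1/e$ are below $2.34$ and $2.23$.

Call a pair \emph{admissible} if it is a convex combination of $(1,1)$ and pairs $(y,g\psi(-y))$ with $y<1$. Elementary minimization gives
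\begin{equation}\label{dual}
y\bar\xi_j+v_j\psi(-\bar\xi_j/v_j)\ge-v_j\psi(-y)\qquad(y<1).
\end{equation}
For $y=1$, the left side is at least $-v_j\log(p_j/x_j)$, by \eqref{range}. Using \eqref{apriori} and $\sum_jv_j\le g/(1-\delta)$, every admissible $(y,b)$ therefore satisfies
\begin{equation}\label{adm}
\sum_{j\in T}\big[y\bar\xi_j+v_j\psi(-\bar\xi_j/v_j)\big]\ge-(1+C\delta)\,b .
\end{equation}

\textit{Claim.} There are $\vartheta\in[0.99,1)$ and $\eta_1>0$, depending only on $K$, and for each $(g,\gamma)\in\mathcal P$ there are admissible pairs $(y(s),b(s))$, $|s|\le2K$, with the following properties. Both functions are bounded by $C$, $y$ is $C$-Lipschitz, $\vartheta\gamma y(s)=\hat H(s)/s$ for $|s|\le\eta_1$, and
\begin{equation}\label{scalar}
L(s):=\hat H(s)+\vartheta\psi(\hat V(s))-\vartheta\gamma\,(s\,y(s)+b(s))\ge cs^4 .
\end{equation}

Near zero, take $y=\hat H(s)/(\vartheta\gamma s)$ and $b=g\psi(-y)$. Then
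\[
L(s)=\frac{w^2}{72\vartheta}\Big(9\vartheta^2-\frac{gh^2}{\gamma}\Big)s^4+O(|s|^5).
\]
By \eqref{numeric}, this gives \eqref{scalar} on some interval $|s|\le2\eta_1$, uniformly for $\vartheta\in[0.99,1]$.

Next we find, for each $s\ne0$, an admissible pair with $L>0$ at $\vartheta=1$. For $s>0$ take $(0,0)$, since $\hat H(s)>0$. For $s=-a<0$, we have $\log(1+\hat V(-a))=\gamma a+\log(1-\gamma ae^{-a})\le\gamma a-\gamma ae^{-a}$. Hence
\[
L/\gamma\ge M(a)-a(1-y)-b,\qquad M(a)=1-e^{-a}+\kappa\big(1-(1+a)e^{-a}\big).
\]
If $M(a)>1$, take $(1,1)$. If $g=0$, take $y$ close to $1$ and $b=0$. In the remaining case take $y=a/(a+g)$ and $b=g\psi(-y)$, so that $a(1-y)+b=g\log(1+a/g)$. As $M$ is increasing and $M(0)=0$, it suffices to show $M'(a)>g/(a+g)$ whenever $a>0$ and $M(a)\le1$. Equivalently, we need
\[
(1+\kappa a)(1+a/g)>e^a\qquad\text{whenever}\qquad e^a\le1+a+1/\kappa .
\]
Since $\kappa\ge1-e^{-g}\ge0.63g$, the left side is at least $1+(0.63g+1/g)a+0.63a^2$. For $a\le1.6$, this is at least $1+1.63a+0.63a^2>1+a+a^2\ge e^a$. For $a>1.6$, it exceeds $1+a+1.6/g>1+a+1/\kappa$.

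Each of these choices, with $y$ held fixed, keeps $L>0$ in a neighbourhood of $(g,\gamma,s)$. Since $L$ is affine in $(y,b)$, a finite smooth partition of unity on $\mathcal P\times\{\eta_1\le|s|\le2K\}$ gives admissible pairs with $L\ge c$ at $\vartheta=1$. A positive lower bound persists for some fixed $\vartheta\in[0.99,1)$. Interpolating with the first choice on $\eta_1\le|s|\le2\eta_1$ proves the claim.

\subsection{The higher-order terms}
We now prove that, for every $T$,
\begin{equation}\label{Hbound}
\E\,H(\xi_T)\ge-\tfrac12(1+\vartheta)\,\cE_T .
\end{equation}
Write $z=\xi_T$ and $s=e_1(z)$. Put $\chi(r)=\vartheta\gamma y(r)-\hat H(r)/r$ and $F_j=H_j(z)+\chi(s-z_j)$. The variable $F_j$ is a function of $Q_{T\setminus j}$. By Lemma~\ref{ent}(i), $\E H(z)+\vartheta\cE_T\ge\E X$, where
\[
X=\sum_{j\in T}\big[\bar\xi_jF_j+\vartheta\gamma v_j\psi(-\bar\xi_j/v_j)-z_j\chi(s-z_j)\big]+\vartheta\psi(V(u'_T)).
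\]
Let $\eta\le\eta_1/2$ be small, and let $\delta$ be small in terms of $\eta$. The constants below do not depend on $\eta$.

\textit{If $|s|>\eta$:} By \eqref{poisson}, $F_j=\vartheta\gamma y(s)+O(\delta)$. Also $\sum_jz_j\chi(s-z_j)=s\chi(s)+O(\delta)$. At most one packet departs, so $e_1(u'_T)=s+O(\delta)$. Then \eqref{poisson}, \eqref{adm} and \eqref{scalar} give
\[
X\ge L(s)-C\sqrt\delta\ge c\eta^4-C\sqrt\delta\ge0 .
\]

\textit{If $|s|\le\eta$:} The terms with $\chi$ vanish, and $\|z\|\le2\eta$. By \eqref{schwarz},
\[
F_j=\tfrac13wh\,\big(e_2(z)-z_je_1(z^j)\big)+O(\eta)\Gamma(z)=O(\eta^2).
\]
We have $\sum_jv_j(z_je_1(z^j))^2\le2\delta\,\Gamma(z)^2$. Applying \eqref{dual} with $y=F_j/(\vartheta\gamma)$, the sum in $X$ is at least
\[
-\frac{1+C\eta}{2\vartheta\gamma}\sum_{j\in T}v_jF_j^2\ge-\frac{gw^2h^2}{18\vartheta\gamma}\,e_2(z)^2-C\eta\,\Gamma(z)^2 .
\]
By \eqref{nodep}, \eqref{transfer} and $\psi\ge0$,
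\[
\E[\vartheta\psi(V(u'_T))\mid Q]\ge\tfrac12(0.63)\,\vartheta w^2e_2(z)^2-C\eta\,\Gamma(z)^2 .
\]
Adding the two bounds and using \eqref{numeric}, we get $\E[X\mid Q]\ge-C\eta\,\Gamma(z)^2$.

The two cases and \eqref{gamma} give $\E X\ge-C\eta\,\cE_T$. Choosing $\eta$ with $C\eta\le(1-\vartheta)/2$ proves \eqref{Hbound}.

\subsection{Averaging over subsets}
Let $U=(V_0-V(\cdot/\bb))^{(\ge3)}$, which has size $\sqrt\delta$. For every $T$,
\begin{align*}
w\Phi(\xi)={}&\big[we_2(\xi)-V^{(2)}(\xi_T/\bb)\big]+V(\xi_T/\bb)+H(\xi_T)+U(\xi_T)\\
&+w\big[\Phi^{(\ge3)}(\xi)-\Phi^{(\ge3)}(\xi_T)\big].
\end{align*}
Take expectations and apply \eqref{mean}, Lemma~\ref{ent}(iii), \eqref{Hbound}, \eqref{cubic} and \eqref{outside}. For small $\delta$,
\begin{equation}\label{eachT}
w\,\E\Phi(\xi)\ge\E\big[we_2(\xi)-V^{(2)}(\xi_T/\bb)\big]+c\,\cE_T-C\sqrt{\tau_T}\,\cE .
\end{equation}

Choose $n\ge0$ with probability $w\kappa^{2n}$. Given $n$, put each $j$ in $T$ independently with probability $\beta_j(\kappa_j/\kappa)^n$; this is allowed because $0\le\kappa_j\le\kappa$. By \eqref{V2}, the average coefficient of $\xi_i\xi_j$ in $V^{(2)}(\xi_T/\bb)$ is
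\[
w(1-\kappa_i\kappa_j)\sum_{n\ge0}(\kappa_i\kappa_j)^n=w .
\]
So the first term of \eqref{eachT} averages to zero. Next,
\[
\Pr[j\notin T]\le1-\beta_j+\frac{\kappa^2}{w}\Big(1-\frac{\kappa_j}{\kappa}\Big)\le Cp_j ,
\]
so $\tau_T$ has average at most $C\sum_jp_j^2\le C\delta$. Finally, $\Pr[T=[N]]\ge w\prod_j\beta_j\ge c$, and every $\cE_T\ge0$. Averaging \eqref{eachT} gives $w\,\E\Phi(\xi)\ge(c-C\sqrt\delta)\,\cE$, as required.

\section{Proof of Lemma \ref{pos} in Case (b)}
Here $\sum_j|z_j|\le2\delta$ on $B$. Let $M=\max_S\|e_2(u_S)\|_{L^2}$. For $\ba\in[0,1]^N$ and multi-affine $U$, the value $U(\ba u)$ is the average of $U(u_S)$ over a random set $S$ containing each $j$ independently with probability $a_j$. Hence $\|e_2(\ba u)\|_{L^2}\le M$. By polarization, $\|e_2(\ba u)\|_{L^2}\le CM$ for all complex $\ba$ with $|a_j|\le1$.

For $n\ge3$, averaging over a uniformly random $S\subset[N]$ gives
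\[
e_n(z)=2^n\binom n2^{-1}\operatorname{avg}_S\ e_2(z_S)\,e_{n-2}(z_{S^c}).
\]
Take $z=\ba u$. The factor $e_2(z_S)$ is a function of $R_S$. The other factor is at most $(2\delta)^{n-2}$ in modulus. By Lemma~\ref{ent}(ii), its conditional mean given $R_S$ has $L^2$ norm at most $C(2\delta)^{n-3}\sqrt{\delta\cE}$. Thus
\[
\|e_n(\ba u)\|_{L^2}\le CM(4\delta)^{n-2},\qquad|\E\,e_n(\ba u)|\le CM(4\delta)^{n-3}\sqrt{\delta\cE}.
\]
The degree-$n$ part of $V(z)$ is $e_n(-\bg z)$ plus the average of $\zeta^{-1}e_n((\bk+\zeta\bg)z)$ over $|\zeta|=1$. Since $|\kappa_j+\zeta\gamma_j|\le1$, summing over $n\ge3$ gives
\begin{equation}\label{small}
\|V^{(\ge3)}(u_T)\|_{L^2}\le C\delta M,\qquad|\E V^{(\ge3)}(u_T)|+|\E\Phi^{(\ge3)}(\bb u)|\le CM\sqrt{\delta\cE}.
\end{equation}

As $t\ge1/2$, every $\kappa_j$ is at most $\bar\kappa=1-\varphi/2$. By \eqref{V2},
\begin{equation}\label{invert}
e_2(z)=\sum_{n\ge0}\bar\kappa^{2n}\,V^{(2)}\big((\bk/\bar\kappa)^nz\big).
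\end{equation}
Together with Lemma~\ref{ent}(iv) and \eqref{small}, this gives
\[
M\le C\max_T\|V^{(2)}(u_T)\|_{L^2}\le C\sqrt{\cE}+C\delta M .
\]
So $M\le C\sqrt\cE$ for small $\delta$. By Lemma~\ref{ent}(iii) and \eqref{small}, we then have $\E V^{(2)}(u_T)\ge\cE_T-C\sqrt\delta\,\cE$ for every $T$.

Apply \eqref{invert} to $z=\bb u$, and write each term as an average over subsets. In the term $n=0$, the full set has probability $\prod_j\beta_j\ge1/2$. With \eqref{mean} and \eqref{small}, we conclude that
\[
\E\Phi(\xi)=\E\,e_2(\bb u)+\E\Phi^{(\ge3)}(\bb u)\ge\big(\tfrac12-C\sqrt\delta\big)\,\cE .
\]

\end{document}
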